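# Electoral Competition without a von Neumann Winner

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the spatial model of elections, in which two candidates choose platforms in $\mathbb R^d$ and an odd number of voters with strictly concave utilities decide between them by majority. It is a long-standing question whether this game always has an equilibrium in mixed strategies. The answer is known to be yes for three voters. We show that in general it is no. We construct an electorate with smooth, strongly concave utilities on the plane in which every randomized platform is beaten by a constant advantage, so that even approximate equilibria fail to exist. The example works for every tie rule that depends only on the vote counts and treats the candidates alike. A second example has Euclidean preferences and a budget constraint. Our approach starts from the von Neumann winner of dueling bandits, whose existence rests on skew-symmetry alone, and asks whether this symmetry survives infinitesimal moves. For Euclidean voters whose ideal points are feasible and in convex position, it does. This gives approximate equilibria in every dimension and exact equilibria in the plane, for any odd number of such voters.

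**Keywords:** spatial voting, von Neumann winner, discontinuous games, equilibrium existence.

## 1 Introduction

We study how a candidate should choose a platform when all that matters is winning a majority against one opponent. In the model of Downs (1957), platforms are points in space, and each voter supports the platform she likes better. On a line, the median voter's ideal point beats or ties every other platform. In two or more dimensions, majority preference is typically cyclic and no such point exists (Plott, 1967).

The standard response is to let the candidates randomize, and a good deal is known about where mixed equilibria must lie (McKelvey and Ordeshook, 1976; McKelvey, 1986; Banks et al., 2002). Whether they always exist has, to our knowledge, remained open. The payoff jumps whenever a pivotal voter changes sides, so the usual existence theorems do not apply. Duggan (2007) proved existence for three voters. He also gave a nine-voter example in which his sufficient condition fails, which leaves the general question undecided.

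We approach this question through an idea from learning with pairwise comparisons. Dudík et al. (2015) observed that transitivity is unnecessary for a best randomized action to exist. If the matrix of duel outcomes is skew-symmetric, then some distribution, which they call a *von Neumann winner*, beats or ties every action. They extended this to a finite space of policies by treating each policy as an action in a larger skew-symmetric game.

A mixed electoral equilibrium is a von Neumann winner over a continuum of platforms. On a continuum, a challenger can also move a platform by an arbitrarily small amount, so we treat such displaced platforms as additional actions. Their duels with ordinary platforms need not be skew-symmetric. For instance, almost every displacement of $x$ may lose to $y$, while only half of the displacements of $y$ beat $x$. Our negative results accumulate this defect over many pairs. Our positive results identify a setting in which it vanishes.

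**Contributions.** Our main result (Section 3) answers the existence question in the negative. There is an electorate on the plane, with infinitely differentiable and strongly concave utilities, in which any randomized platform can be beaten with probability arbitrarily close to $43/85$ or better. The policy space may be the whole plane, or a disk with all ideal points in its interior. The dimension is the smallest possible.

In Section 4, we show that Euclidean preferences do not guarantee existence when a constraint binds. The example divides a budget among five goods.

In Section 5, we turn to Euclidean voters whose ideal points are feasible and in convex position. A reflection argument restores skew-symmetry. We obtain approximate equilibria in all dimensions, and exact equilibria in the plane, with no bound on the number of voters.

**Other related work.** For finitely many alternatives, von Neumann winners appeared earlier as maximal lotteries (Kreweras, 1965; Fishburn, 1984) and as equilibria of tournament games (Laffond et al., 1993). Alon et al. (2006) and Charikar et al. (2025) use them to find small dominating, or approximately dominating, sets in finite elections.

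For spatial models, Kramer (1978) proved existence with a continuum of voters. Duggan and Jackson (2005) proved it for finite electorates when the behavior of indifferent voters is chosen as part of the equilibrium, in the manner of Simon and Zame (1990). Barelli et al. (2014) give tie rules and conditions on preferences that imply existence. Their conditions hold generically when the dimension exceeds the number of voters, and they also treat large electorates. Our main result shows that some such additional freedom or hypothesis is necessary.

Sion and Wolfe (1957) gave the classical example of a zero-sum game without a value. We use the same mechanism, a strategy that approaches a discontinuity without reaching it. The difficulty is to produce it from majority rule and concave utilities. For this we borrow the vote-cancelling device of McGarvey (1953) and the interpolation method of Afriat (1967) and Chiappori and Rochet (1987), proving the forms that we need.

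## 2 Elections and the von Neumann winner

There is a Borel set $X\subseteq\mathbb R^d$ of *platforms* and an odd number $n$ of voters, with continuous, strictly concave utilities $u_1,\dots,u_n$ on $\mathbb R^d$. A voter is *Euclidean* if she ranks platforms by their distance from an ideal point.

Let $N(x,y)$ be the number of voters who strictly prefer $x$ to $y$. We say that $x$ *defeats* $y$ if $N(x,y)>n/2$. This is an open condition on $(x,y)$. The *margin* of $x$ over $y$ is $N(x,y)-N(y,x)$.

The payoff to $x$ in a duel with $y$ is its probability of winning minus its probability of losing. We assume it has the form
$$P(x,y)=g\big(N(x,y),N(y,x)\big)\in[-1,1],$$
where $g(a,b)=-g(b,a)$, and $g(a,b)=1$ whenever $a>n/2$. We call any such $g$ a *tie rule*. This covers the three usual conventions:

- Indifferent voters toss independent fair coins.
- Indifferent voters abstain.
- A single fair coin decides the election whenever neither platform defeats the other.

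A *lottery* is a Borel probability measure on $X$, and $P$ extends to lotteries by integration. A lottery $\mu$ is an *$\varepsilon$-approximate von Neumann winner* if $P(\mu,y)\ge-\varepsilon$ for all $y\in X$. It is a *von Neumann winner* if this holds with $\varepsilon=0$.

Either candidate can obtain payoff zero by copying the other's lottery. Hence the mixed equilibria are exactly the pairs of von Neumann winners. By symmetry, the game has a value exactly when $\varepsilon$-approximate winners exist for all $\varepsilon>0$.

For finite sets, existence follows from the minmax theorem and skew-symmetry.

**Proposition 1** (Dudík et al., 2015, Proposition 1). *If $X$ is finite, then a von Neumann winner exists.*

To rule out winners on an infinite set, we use a family of lotteries that eventually beats each fixed platform.

**Lemma 2.** *Let $c>0$, and let $\nu_t$, for $0<t<1$, be finitely supported lotteries. Suppose that for each $y\in X$ we have $P(\nu_t,y)\ge c$ for all sufficiently small $t$, where the threshold may depend on $y$. Then every lottery $\mu$ satisfies $\sup_{x\in X}P(x,\mu)\ge c$.*

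Indeed, Fatou's lemma gives $\liminf_k P(\nu_{1/k},\mu)\ge c$, and $P(\nu_{1/k},\mu)$ is an average of values $P(x,\mu)$.

## 3 Constructing an electorate without a winner

**Theorem 3.** *For every $d\ge2$ and every sufficiently large odd $n$, there are $C^\infty$, strongly concave utilities $u_1,\dots,u_n$ on $\mathbb R^d$ with the following property. For every Borel set $X$ containing the closed unit ball, every tie rule, and every lottery $\mu$ on $X$,*
$$\sup_{x\in X}P(x,\mu)\ge\frac1{85}.$$
*In particular, the game has no mixed equilibrium and no value.*

We describe the construction for $d=2$. The proofs, and the extension to larger $d$ and $n$, are in Appendix A. Throughout, $J$ denotes counterclockwise rotation by a right angle. We repeatedly use the following consequence of strict concavity:
$$y\ne x\ \text{ and }\ \langle\nabla u(x),y-x\rangle\le0\quad\Longrightarrow\quad u(y)<u(x).\tag{1}$$

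**Sites.** Choose 34 points on the unit circle, called *sites*. A *site line* is a line through two sites. We require that no point other than a site lie on three site lines. This can be arranged by adding sites one at a time, since each new site only has to avoid finitely many lines.

Divide the sites into two families, $(s_i)$ and $(w_i)$, each indexed by $\mathbb Z_{17}$ in counterclockwise order. Give each $s_i$ weight 3 and each $w_i$ weight 2. The total weight is 85.

We prescribe the duel between every two sites as follows. In the last row, $x$ stands for either $s$ or $w$.

| Type | Pairs | Indifferent voters | Margin |
|---|---|---|---|
| decided | $s_i,w_j$ with $j-i\in\{1,\dots,7\}$ | 0 | 1 for $s_i$ |
| even | all other pairs $s_i,w_j$ | 1 | 0 |
| lopsided | $x_i,x_j$ with $j-i\in\{1,\dots,8\}$ | 2 | 1 for $x_i$ |

In a lopsided pair, we call $x_i$ the *leader* and $x_j$ the *follower*. Each site has seven decided partners, ten even partners, eight leaders and eight followers.

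**Gradients.** The gradients of the indifferent voters determine the effect of a small displacement. We prescribe them as well.

- *Even pair $s_i,w_j$, at $w_j$.* The gradient is $-w_j$.
- *Even pair $s_i,w_j$, at $s_i$.* Fix a line through $s_i$ with five of its even partners strictly on each side. The gradient is the unit normal pointing to the side of $w_j$.
- *Lopsided pair, at the leader $x_i$.* Fix a line through $x_i$ that strictly separates $x_{i+1},\dots,x_{i+4}$ from $x_{i+5},\dots,x_{i+8}$. Both voters have as gradient the unit normal pointing to the side of the follower.
- *Lopsided pair, at the follower $x_j$.* With $q=x_i-x_j$, the two gradients are $q+LJq$ and $q-LJq$.

At a follower, a displacement $\phi$ has positive inner product with both gradients exactly when it lies in the cone
$$\langle q,\phi\rangle>L\,|\langle Jq,\phi\rangle|.$$
We take $L$ so large that, at each site, the cones of its eight leaders are pairwise disjoint.

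The lopsided pairs are where skew-symmetry is lost. A displaced leader wins in only half of the directions, while a displaced follower loses outside a narrow cone.

**Lemma 4.** *There is an odd number $n_0$ of voters with $C^\infty$, strongly concave utilities who realize the table and the prescribed gradients.*

We call these the *local voters*.

**Guards.** We also have to control platforms far from the sites, without disturbing the duels above. For this we add pairs of voters whose gradients point in opposite directions at every site.

A *guard pair* consists of two voters with $C^\infty$, strongly concave utilities such that:

- **(G1)** They rank the sites in strict and opposite orders.
- **(G2)** For every site $x$ and every $y\ne x$, at least one of them strictly prefers $x$ to $y$.

**Lemma 5.** *Let $x$ be a site, and let $y$ lie on no site line through $x$. Then there is a guard pair both of whose members strictly prefer $x$ to $y$.*

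A compactness argument shows that finitely many guard pairs suffice.

**Lemma 6.** *One can add finitely many guard pairs to the local voters so that every $y\in\mathbb R^2$ that is not a site is defeated by a set of sites of total weight at least 43. This remains true if further guard pairs are added.*

**The challenger.** By Lemma 6, the lottery that chooses sites in proportion to their weights beats every platform other than a site. To beat the sites too, we displace one family. Let
$$w_j^t=w_j+t\,(w_{j+1}-w_j),\qquad \nu_t=\frac3{85}\sum_i\delta_{s_i}+\frac2{85}\sum_j\delta_{w_j^t}.\tag{2}$$
In Appendix A.4, we show that these lotteries satisfy the hypothesis of Lemma 2 with $c=1/85$.

## 4 Incorporating a budget constraint

The lopsided pairs above use two indifference curves that are tangent at one site and cross at another. Two circles cannot do this. However, a constraint can have the same effect, because it removes some directions of displacement.

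**Theorem 7.** *Let $X=\{y\in\mathbb R^5:\ y\ge0,\ \sum_l y_l=1\}$. There is an odd number of Euclidean voters such that, whether indifferent voters toss fair coins or abstain, every lottery $\mu$ on $X$ satisfies*
$$\sup_{x\in X}P(x,\mu)\ge\frac1{46}.$$

The proof is in Appendix B. The five vertices of $X$ serve as the sites, and the ideal points lie outside $X$.

## 5 Restoring skew-symmetry

We now suppose that $u_v(y)=-\|y-z_v\|^2$, and that $X$ contains the convex hull $K$ of the ideal points $z_1,\dots,z_n$. The ideal points are in *convex position* if they are distinct and each is a vertex of $K$.

**Theorem 8.** *Consider an odd number $n\ge3$ of Euclidean voters with ideal points in convex position, a Borel set $X\supseteq K$, and any tie rule.*

*(a) In every dimension, for every $\varepsilon>0$, there is a finitely supported $\varepsilon$-approximate von Neumann winner.*

*(b) In the plane, there is an atomless von Neumann winner, and hence a mixed equilibrium.*

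To describe the argument, let $Q(y,x)=1$ if $y$ defeats $x$, and let $Q(y,x)=-1$ otherwise. Then $Q\le P$, and $Q$ is lower semicontinuous. For a unit vector $e$, define the outcome for a displaced platform by
$$Q_e(y,x)=\lim_{t\downarrow0}Q(y+te,x).$$
This limit is $1$ if the set
$$\{v:u_v(y)>u_v(x)\}\ \cup\ \{v:u_v(y)=u_v(x),\ \langle e,z_v-y\rangle>0\}\tag{3}$$
is a majority, and it is $-1$ otherwise.

The reflection that exchanges $x$ and $y$ fixes the ideal point of every voter who is indifferent between them. As a result, the average of $Q_e$ over all directions is skew-symmetric, except when both platforms equal the same ideal point. Convex position lets us deal with that exception.

**Lemma 9.** *Under the hypotheses of Theorem 8, let $\mu$ be a lottery on $K$ and let $c=\sup_{y\in\mathbb R^d}Q(y,\mu)$. Then*
$$c\ge\sum_v\mu(\{z_v\})^2\ge0.$$
*If $c=0$, then every atom $x$ of $\mu$ satisfies $Q_e(x,\mu)=0$ for almost every unit vector $e$.*

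In Appendix C, we prove this lemma and deduce part (a) from the minmax theorem. For part (b), we take a limit of the von Neumann winners of finite subsets of $K$, and use the lemma to show that the limit has no atoms.

Some questions remain. The electorate of Theorem 3 is large and relies on exact indifferences, so we determine neither the fewest voters for which existence fails nor whether it holds generically. For Euclidean voters with feasible ideal points, we leave open the configurations that are not in convex position, as well as exact equilibria when $d\ge3$.

## References

S. N. Afriat. The construction of utility functions from expenditure data. *International Economic Review*, 8, 1967.

N. Alon, G. Brightwell, H. A. Kierstead, A. V. Kostochka, and P. Winkler. Dominating sets in $k$-majority tournaments. *Journal of Combinatorial Theory, Series B*, 96, 2006.

J. S. Banks, J. Duggan, and M. Le Breton. Bounds for mixed strategy equilibria and the spatial model of elections. *Journal of Economic Theory*, 103, 2002.

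P. Barelli, S. Govindan, and R. Wilson. Competition for a majority. *Econometrica*, 82, 2014.

M. Charikar, P. Ramakrishnan, and K. Wang. Approximately dominating sets in elections. arXiv:2504.20372, 2025.

P.-A. Chiappori and J.-C. Rochet. Revealed preferences and differentiable demand. *Econometrica*, 55, 1987.

A. Downs. *An Economic Theory of Democracy*. Harper, 1957.

M. Dudík, K. Hofmann, R. E. Schapire, A. Slivkins, and M. Zoghi. Contextual dueling bandits. In *Conference on Learning Theory (COLT)*, 2015.

J. Duggan. Equilibrium existence for zero-sum games and spatial models of elections. *Games and Economic Behavior*, 60, 2007.

J. Duggan and M. O. Jackson. Mixed strategy equilibrium and deep covering in multidimensional electoral competition. Working paper, 2005.

P. C. Fishburn. Probabilistic social choice based on simple voting comparisons. *Review of Economic Studies*, 51, 1984.

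G. H. Kramer. Existence of electoral equilibrium. In P. C. Ordeshook, editor, *Game Theory and Political Science*. NYU Press, 1978.

G. Kreweras. Aggregation of preference orderings. In *Mathematics and Social Sciences I*, 1965.

G. Laffond, J.-F. Laslier, and M. Le Breton. The bipartisan set of a tournament game. *Games and Economic Behavior*, 5, 1993.

D. C. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica*, 21, 1953.

R. D. McKelvey. Covering, dominance, and institution-free properties of social choice. *American Journal of Political Science*, 30, 1986.

R. D. McKelvey and P. C. Ordeshook. Symmetric spatial games without majority rule equilibria. *American Political Science Review*, 70, 1976.

C. R. Plott. A notion of equilibrium and its possibility under majority rule. *American Economic Review*, 57, 1967.

L. K. Simon and W. R. Zame. Discontinuous games and endogenous sharing rules. *Econometrica*, 58, 1990.

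M. Sion and P. Wolfe. On a game without a value. In *Contributions to the Theory of Games III*. Princeton University Press, 1957.

## Appendix A. Analysis of the planar electorate (proof of Theorem 3)

For a set of voters, define the *score* of $y$ against $x$ as the number who weakly prefer $y$ minus the number who strictly prefer $x$. Scores add over disjoint sets of voters. The platform $x$ defeats $y$ exactly when the score of $y$ over the whole electorate is negative.

In Sections A.1 and A.2, we list all the sites as $x_1,\dots,x_{34}$. Every utility we use comes from the following lemma.

**Lemma 10.** *Suppose that numbers $c_l$ and vectors $p_l$ satisfy*
$$c_m<c_l+\langle p_l,x_m-x_l\rangle\qquad\text{for all }m\ne l.\tag{4}$$
*Then there is a $C^\infty$, strongly concave $u$ with $u(x_l)=c_l$ and $\nabla u(x_l)=p_l$ for all $l$.*

**Proof.** Let
$$f_l(y)=c_l+\langle p_l,y-x_l\rangle-\eta\|y-x_l\|^2,\qquad f=\min_l f_l.$$
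For small $\eta>0$, Eq. (4) gives $f_l(x_m)>f_m(x_m)$ whenever $l\ne m$. Thus $f=f_m$ near $x_m$. The function $f(y)+\eta\|y\|^2$ is a minimum of affine functions, so it is concave.

Convolve $f$ with a smooth, radially symmetric probability density with sufficiently small support. The result is smooth, and its Hessian is at most $-2\eta I$. Near $x_m$ it equals $f_m$ minus a constant that does not depend on $m$. Adding this constant gives $u$. ∎

### A.1 The local voters (proof of Lemma 4)

Since the sites lie on the unit circle,
$$\langle -x_l,x_m-x_l\rangle=1-\langle x_l,x_m\rangle>0\qquad\text{for }m\ne l.\tag{5}$$
So, whatever the values $c_m$, the inequalities (4) for a given $l$ hold if $p_l=-\Lambda x_l$ with $\Lambda$ large. In particular, Lemma 10 realizes every strict ranking of the sites.

Next consider a voter who is to be indifferent between $x_i$ and $x_j$, with prescribed gradients $p_i$ and $p_j$. Each gradient prescribed in Section 3 has positive inner product with the vector leading to the other site. Set $c_i=c_j=0$, and choose the other $c_m$ to be distinct and sufficiently negative. Then (4) holds for $l=i$ and $l=j$. For all other $l$, take $p_l=-\Lambda x_l$. The resulting voter is indifferent between $x_i$ and $x_j$ and between no other two sites.

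Include all the indifferent voters required by the table. Add one voter with a strict ranking if this is needed to make the total odd. The margin of a pair is now odd if it has zero or two indifferent voters, and even if it has one. These are the parities in the table.

Finally, let $x,x'$ be two sites and let $R$ be an ordering of the others. The rankings $(x,x',R)$ and $(R\text{ reversed},x,x')$ together add 2 to the margin of $x$ over $x'$ and change the margin of no other pair. Adding such voters brings every margin to its prescribed value. ∎

### A.2 The guards (proof of Lemma 5)

The line through $x$ and $y$ is not a site line. We can therefore choose a point $o$ on it that lies outside the closed unit disk and on no site line.

Seen from $o$, the sites have distinct directions within an open half-plane. Number them by angle, so that
$$d_{lm}=\langle J(x_l-o),x_m-x_l\rangle=\det(x_l-o,\,x_m-o)$$
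is positive for $m>l$ and negative for $m<l$. Choose $0<\delta\le D$ with $\delta\le|d_{lm}|\le D$ for all $l\ne m$. Choose $\rho>0$ with $1/\rho>1+D/\delta$, and set
$$c_l=-\rho^l,\qquad p_l=\frac{\rho^l}{\delta}\,J(x_l-o).$$

For $m>l$, we have $c_m-c_l<\rho^l\le\langle p_l,x_m-x_l\rangle$. For $m<l$, we have
$$c_m-c_l\le-\rho^l\Big(\frac1\rho-1\Big)<-\rho^l\frac D\delta\le\langle p_l,x_m-x_l\rangle.$$
Thus (4) holds. Lemma 10 gives a voter whose utility at $x_l$ increases strictly with $l$, and whose gradient there is a positive multiple of $J(x_l-o)$.

Reversing the numbering and replacing $J$ by $-J$ gives a second voter. She has the opposite ranking, and her gradient at each site points in the opposite direction. This proves (G1), and (G2) follows from (1).

Both gradients at $x$ are orthogonal to $y-x$, because $o$, $x$ and $y$ are collinear. By (1), both voters strictly prefer $x$ to $y$. ∎

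### A.3 Platforms other than sites (proof of Lemma 6)

By (G2), a guard pair never adds a positive amount to the score of a non-site against a site. So, for a site to defeat $y$, it suffices that the score from the local voters, together with any subset of the guard pairs, be negative.

**Near a site.** Choose disjoint open disks $U_x$ around the sites with the following property. If $y\in U_x$ and $x'\ne x$ is a site, then every local voter with a strict preference between $x$ and $x'$ has the same strict preference between $y$ and $x'$. These disks depend only on the local voters.

Let $y\in U_x\setminus\{x\}$ and $\phi=y-x$. By (1), a voter who is indifferent between $x$ and $x'$ strictly prefers $x'$ to $y$, unless her gradient at $x$ has positive inner product with $\phi$. The local score of $y$ against $x'$ is therefore negative in each of these cases:

- The pair is decided in favor of $x'$. The score is $-1$.
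- The pair is even, and $\phi$ is outside the open half-plane given by the gradient. The score is $0-1$.
- The pair is lopsided with leader $x$, and $\phi$ is outside the open half-plane given by the common gradient. The score is $1-2$.
- The pair is lopsided with follower $x$, and $\phi$ is outside its cone. The score is at most $-1+0$.

In the family of $x$, at most six sites can thus fail to defeat $y$: the site $x$ itself, four followers, and one leader.

If $x=s_i$, then at most twelve sites of the other family can fail, namely seven decided partners and five even partners. The weight of the failing sites is at most $3\cdot6+2\cdot12=42$.

If $x=w_j$, then in the other family only its ten even partners can fail. The weight of the failing sites is at most $2\cdot6+3\cdot10=42$.

**Away from the sites.** Fix any one guard pair. Its utilities tend to $-\infty$ at infinity. Hence there is a closed disk $B$ outside which both members strictly prefer every site to $y$.

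Let $C=B\setminus\bigcup_xU_x$, a compact set. A point $y\in C$ lies on at most two site lines, and these contain at most four sites. For each of the other sites $x$, Lemma 5 gives a guard pair whose members both strictly prefer $x$ to $y$. These finitely many strict preferences persist on a neighborhood of $y$. Finitely many such neighborhoods cover $C$.

Add $n_0$ copies of the first guard pair and of each pair used in this finite cover. Now let $y\notin\bigcup_xU_x$. Against all but at most four sites, the score of $y$ is at most $n_0-2n_0<0$. The failing sites have weight at most 12.

In every case, the sites that defeat $y$ have weight at least $85-42=43$. ∎

### A.4 Completing the proof

Take the electorate of Lemma 6, with further guard pairs added to reach any larger odd $n$. By (G1), the table of Section 3 holds for the whole electorate. The lotteries $\nu_t$ of Eq. (2) are supported in the closed unit disk. We check the hypothesis of Lemma 2.

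**Case 1: $y$ is not a site.** If $w_j$ defeats $y$, then so does $w_j^t$ for small $t$. By Lemma 6,
$$P(\nu_t,y)\ge\frac{43-42}{85}=\frac1{85}.$$

**Case 2: $y=s_i$.** All lopsided pairs have the same vote counts. Thus the eight leaders and eight followers of $s_i$ contribute opposite amounts, whatever the tie rule, and $\sum_kP(s_k,s_i)=0$.

Let $w_j$ be an even partner of $s_i$. By (5), the displacement $w_{j+1}-w_j$ has positive inner product with the gradient $-w_j$. For small $t$, the indifferent voter therefore supports $w_j^t$, which defeats $s_i$. There are ten such partners, so
$$P(\nu_t,s_i)\ge\frac{2\,(10-7)}{85}=\frac6{85}.$$

**Case 3: $y=w_j$.** Seven of the sites $s_i$ defeat $w_j$. The other ten have margin zero against it, and so have payoff zero.

Suppose $j-i\in\{1,\dots,4\}$. Then $w_{i+1}$ and $w_j$ lie on the same side of the line fixed at the leader $w_i$. For small $t$, both indifferent voters support $w_i^t$, which defeats $w_j$. Counting the other thirteen displaced platforms as losses gives
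$$P(\nu_t,w_j)\ge\frac{3\cdot7+2\,(4-13)}{85}=\frac3{85}.$$

Lemma 2 now proves the theorem for $d=2$.

**Higher dimensions.** Write $y=(y',y'')\in\mathbb R^2\times\mathbb R^{d-2}$ and use the utilities $u_v(y')-\|y''\|^2$. Keep the sites and $\nu_t$ in the plane $y''=0$. It remains to consider $y''\ne0$, in which case every voter strictly prefers $(y',0)$ to $y$.

If $y'$ is not a site, then every site that defeats $(y',0)$ also defeats $y$. If $y'$ is a site, then $y$ is defeated by every site that a majority weakly prefers to $y'$. By the table, this omits at most seven sites. Either way, sites of weight at least 43 defeat $y$, and the argument of Case 1 applies. ∎

## Appendix B. Analysis of the budget game (proof of Theorem 7)

Let $e_0,\dots,e_4$ be the vertices of $X$. We identify a voter with a vector $a\in\mathbb R^5$ and give her the utility
$$u_a(y)=\langle a,y\rangle-\eta\|y\|^2,$$
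where $\eta>0$ will be chosen last. She is Euclidean, with ideal point $a/(2\eta)$. She ranks the vertices by the coordinates of $a$, whatever the value of $\eta$. For $y\in X$ and all $i,j$,
$$u_a(y)-u_a(e_i)=\langle a,y-e_i\rangle+\eta\,(1-\|y\|^2),\qquad 0\le1-\|y\|^2\le\min\{1,\,2(1-y_j)\}.\tag{6}$$
We use scores as in Appendix A.

**Local voters.** For each pair $\{i,j\}$, let $a^{ij}$ have coordinates $i$ and $j$ equal to zero, and its other coordinates distinct and at most $-1$. Take two copies of $a^{ij}$ if $0\in\{i,j\}$, and one copy otherwise.

As in Section A.1, add voters with strict rankings of the vertices so that the total number $n_0$ is odd, $e_0$ has margin 1 over every other vertex, and all remaining margins are zero.

**Guards.** Let $\mathcal B$ consist of the nine vectors $(1,k,k^2,k^3,k^4)$, for $k=2,\dots,10$, scaled to unit length. Each has distinct coordinates, and any five are linearly independent.

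By continuity, we can choose $\rho\in(0,1/2)$ and $\kappa>0$ with the following property. Suppose $y\in X$, $y_j>1-\rho$ and $i\ne j$. Then for every local voter $a$ with $a_i\ne a_j$, and for every $a\in\mathcal B$, the number $\langle a,y-e_i\rangle$ has the sign of $a_j-a_i$ and has absolute value at least $\kappa$.

Set $\sigma=\rho/4$ and $\delta=\sigma/2$. For each $l\in\{0,\dots,4\}$, *group $l$* consists of the 18 voters $-e_l\pm\delta b$ with $b\in\mathcal B$. Take $\eta<\min\{\sigma/4,\delta\kappa\}$. Since $\|y-e_i\|\le\sqrt2$, Eq. (6) gives two facts for $l\ne i$:

1. If $y_l\ge\sigma$, then all of group $l$ strictly prefers $e_i$ to $y$.
2. The voters $-e_l\pm\delta b$ can both weakly prefer $y$ to $e_i$ only if $|\langle b,y-e_i\rangle|\le\eta/\delta$.

By linear independence, we may also take $\eta$ so small that the inequality in Fact 2 holds for at most four $b\in\mathcal B$ whenever $\|y-e_i\|\ge2/3$.

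The electorate consists of the local voters and $n_0$ copies of each group. Between $e_i$ and $e_j$, groups $i$ and $j$ cancel each other. Every other group splits evenly, with no voter indifferent. So the groups change neither the margins nor the numbers of indifferent voters between vertices.

**Each non-vertex $y$ is defeated by at least three vertices.** First suppose that $y_j>1-\rho$ for some $j$, and let $i\ne j$. Against $e_i$, group $j$ gives $y$ a score of $-18$, and group $i$ gives at most 18. By Fact 2 and $\eta<\delta\kappa$, each other group gives at most zero.

The local voters with $a_i\ne a_j$ rank $y$ against $e_i$ as they rank $e_j$. For the remaining local voters, Eq. (6) gives
$$u_{a^{ij}}(y)-u_{a^{ij}}(e_i)\le y_i-(1-2\eta)(1-y_j).$$
Since $\eta<1/4$ and $y_j<1$, this is negative unless $y_i>(1-y_j)/2$, which holds for at most one $i\ne j$. For each of the other three or more indices $i$, the local score is $0-1$, $1-2$ or $-1-2$. Thus $e_i$ defeats $y$.

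Now suppose that all coordinates of $y$ are at most $1-\rho$. Then the two largest are at least $\sigma$. Let $i$ be any of the other three indices, so that $y_i\le1/3$ and $\|y-e_i\|\ge2/3$. By Facts 1 and 2, one copy of the five groups gives a score of at most
$$-36+18+2\cdot8=-2.$$
The total score is at most $n_0-2n_0<0$, so $e_i$ defeats $y$.

**The challenger.** Let $\tau=P(e_0,e_j)$ for $j\ge1$. Then $\tau=1/2$ with coin tosses, and $\tau=1$ with abstention.

For $j\ge1$, put $e_j^t=(1-t)e_j+te_0$. Each of $e_0$ and $e_j$ is weakly preferred to the other by a majority. By strict concavity, $e_j^t$ therefore defeats both.

Give weight $\alpha$ to $e_0$, weight $\beta/4$ to each $e_j^t$, and weight $\gamma/4$ to each $e_j$ with $j\ge1$. For a fixed opponent and small $t$, the weighted payoff is bounded below as follows.

| Opponent | Lower bound |
|---|---|
| a non-vertex | $\min\{\alpha,\ (\beta+\gamma)/2-\alpha\}$ |
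| $e_0$ | $\beta-\tau\gamma$ |
| $e_j$ with $j\ge1$ | $\tau\alpha-\beta/2$ |

Take $(\alpha,\beta,\gamma)=(7,6,10)$ if $\tau=1/2$, and $(3,4,3)$ if $\tau=1$. Every entry is then at least $1/2$, and the total weight is at most 23. After normalizing, Lemma 2 applies with $c=1/46$. ∎

## Appendix C. Analysis of Euclidean electorates (proof of Theorem 8)

Let $\pi$ denote Euclidean projection onto $K$. Every voter weakly prefers $\pi(y)$ to $y$, so
$$Q(\pi(y),x)\ge Q(y,x)\ge Q(y,\pi(x)).\tag{7}$$
The lotteries on $K$ form a compact set in the weak topology. Since $Q$ is bounded and lower semicontinuous, $Q(y,\mu)$ is lower semicontinuous in each of $y$ and $\mu$.

### C.1 Reflection (proof of Lemma 9)

By dominated convergence,
$$Q_e(y,\mu)=\lim_{t\downarrow0}Q(y+te,\mu)\le c\qquad\text{for all }y\text{ and }e.\tag{8}$$
Let $\bar Q(y,x)$ be the average of $Q_e(y,x)$ over a uniformly random unit vector $e$, except that we set $\bar Q(z_v,z_v)=0$ for every $v$. We claim that $\bar Q$ is skew-symmetric.

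Let $x\ne y$, and let $R$ be the linear reflection in the hyperplane orthogonal to $y-x$. If $v$ is indifferent between $x$ and $y$, then $z_v-x=R(z_v-y)\ne0$. Hence
$$\langle -Re,\,z_v-x\rangle=-\langle e,\,z_v-y\rangle.$$
For almost every $e$, none of these inner products vanishes. The sets (3) for $Q_e(y,x)$ and for $Q_{-Re}(x,y)$ are then complementary. Since $n$ is odd, the two outcomes are opposite. The map $e\mapsto-Re$ preserves the uniform distribution, so $\bar Q(x,y)=-\bar Q(y,x)$. If $x=y$ is not an ideal point, the same argument applies with $R=I$. This proves the claim, and therefore
$$\int\bar Q(y,\mu)\,d\mu(y)=0.\tag{9}$$

If $y$ is not an ideal point, then $\bar Q(y,\mu)\le c$ by (8).

Now let $y=z_v$. Since $z_v$ is a vertex of $K$, there is a unit vector $e^*$ with $\langle e^*,z_w-z_v\rangle>0$ for all $w\ne v$. Voter $v$ is never indifferent between $z_v$ and a different platform. By (3), it follows that $Q_{e^*}(z_v,x)\ge Q_e(z_v,x)$ for all $x\ne z_v$ and all $e$. Also $Q_{e^*}(z_v,z_v)=1$, because $n-1>n/2$. Thus
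$$\bar Q(z_v,\mu)\le Q_{e^*}(z_v,\mu)-\mu(\{z_v\})\le c-\mu(\{z_v\}).$$
Substituting these bounds into (9) gives $c\ge\sum_v\mu(\{z_v\})^2$.

If $c=0$, then no ideal point is an atom. The integrand in (9) is nonpositive, so it vanishes at every atom $x$. By (8), $Q_e(x,\mu)=0$ for almost every $e$. ∎

### C.2 Approximate winners (proof of part (a))

For $y\in K$, the set of lotteries $\mu$ on $K$ with $Q(y,\mu)>-\varepsilon$ is open. By Lemma 9 and (7), these sets cover all lotteries on $K$. Choose a finite subcover, indexed by $y_1,\dots,y_m$.

As $x$ ranges over $K$, the vector $(Q(y_i,x))_{i\le m}$ takes finitely many values. Take these as the columns of a matrix game. Every mixture of columns comes from a lottery on $K$, so some row earns more than $-\varepsilon$ against it. By the minmax theorem, there is a lottery $\lambda$ on $\{y_1,\dots,y_m\}$ with $Q(\lambda,x)\ge-\varepsilon$ for all $x\in K$. By (7), for every $x\in X$,
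$$P(\lambda,x)\ge Q(\lambda,x)\ge Q(\lambda,\pi(x))\ge-\varepsilon.\qquad∎$$

### C.3 Exact winners in the plane (proof of part (b))

**A limit of finite winners.** Let $F_1\subseteq F_2\subseteq\cdots$ be finite subsets of $K$ whose union is dense in $K$. By Proposition 1, each $F_k$ has a von Neumann winner $\mu_k$. Pass to a subsequence that converges weakly to a lottery $\mu$.

For $y\in F_k$, we have $Q(y,\mu_k)\le P(y,\mu_k)\le0$. Lower semicontinuity in the lottery gives $Q(y,\mu)\le0$ on $\bigcup_kF_k$. Lower semicontinuity in $y$ extends this to $K$, and (7) extends it to $\mathbb R^2$. By Lemma 9, $c=0$ and no ideal point is an atom of $\mu$.

**The limit has no atoms.** Suppose $x$ is an atom. The directions orthogonal to some $z_v-x$ cut the unit circle into finitely many open arcs. By (3), $Q_e(x,\mu)$ is constant on each arc. By Lemma 9, it is zero on each arc.

On these arcs,
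$$Q_e(x,x)=\operatorname{sign}\sum_v\operatorname{sign}\langle e,z_v-x\rangle.$$
This is an odd function of $e$ with values $\pm1$, so it differs on some two adjacent arcs. The voters whose signs differ on these two arcs have their ideal points on one line through $x$. By convex position, there are at most two of them. If there were two and they switched in opposite directions, the sum would not change. So they all switch in the same direction.

Pass from the arc with $Q_e(x,x)=-1$ to the arc with $Q_e(x,x)=1$. The set (3) for $Q_e(x,x')$ can only grow, for every $x'$. Hence $Q_e(x,\mu)$ increases by at least $2\mu(\{x\})>0$, a contradiction.

**The limit is a winner.** Fix $y\in\mathbb R^2$, and choose a unit vector $e$ that is orthogonal to none of the nonzero vectors $z_v-y$.

Two circles with different centers meet in at most two points, and $\mu$ has no atoms. So, for $\mu$-almost every $x$, we have $x\ne y$ and at most one voter is indifferent between $x$ and $y$. Such a voter has $z_v\ne y$, and she supports exactly one of the displacements $e$ and $-e$.

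If the other voters split evenly, then $P(y,x)=0$ and the two displacements have opposite outcomes. In every other case, one of $x,y$ defeats the other, and both displacements have outcome $P(y,x)$. Thus, by (8),
$$P(y,\mu)=\tfrac12\,Q_e(y,\mu)+\tfrac12\,Q_{-e}(y,\mu)\le0.$$
Since $y$ was arbitrary, $\mu$ is a von Neumann winner. ∎
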